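# When Is Wasserstein Robustness Tractable, and When Is It Useful? Two Dichotomies on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wasserstein distributionally robust optimization over structured feasible sets. Its convex relaxations can be treated with a linear minimization oracle alone, which raises two questions: does such an oracle suffice for integer decisions, and on which sets does robustness pay? We answer both for linear losses. First, we classify all finite constraint languages. The robust problem is polynomial if the feasible polytopes are built by products and joins, and NP-hard otherwise. In particular, it is NP-hard for minimum cuts, with one training sample and a box support. Relative accuracy $\delta$ is always reachable with $\widetilde O(\delta^{-1/2})$ oracle calls, and this exponent is optimal among all algorithms under the Strong Exponential Time Hypothesis. The same construction shows that uncorrelated ellipsoidal uncertainty can make a tractable 0/1 problem NP-hard. Second, for isotropic Gaussian data, we characterize the polytopes on which robustness can beat empirical risk minimization: they are those with an unbalanced face.

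## 1 Introduction: oracles, geometry, and examples

### 1.1 Context

Let $\widehat\xi_1,\dots,\widehat\xi_N$ be observed cost vectors in a scenario set $\Xi\subseteq\mathbb R^m$, with empirical distribution $\widehat{\mathbb P}_N$. Empirical risk minimization (ERM) selects the decision of least average observed cost. Wasserstein distributionally robust optimization instead solves

$$
\min_{z\in\mathcal Z}\ R(z),\qquad R(z):=\sup_{W_c(\mathbb Q,\widehat{\mathbb P}_N)\le\varrho}\ \mathbb E_{\zeta\sim\mathbb Q}[\zeta^\top z]. \tag{WDRO}
$$

Here $\mathbb Q$ ranges over distributions on $\Xi$, and $W_c$ is the optimal transport cost for $c(\xi,\zeta)=\|\xi-\zeta\|^2$, with the Euclidean norm.

Villuendas, Besançon and Malick [2026] seek a general WDRO method that accesses the feasible set only through a linear minimization oracle (LMO). They treat smoothed convex relaxations by a Frank–Wolfe scheme. Integer decisions are left to rounding or, in their revised version, to branch-and-bound. They close by asking which geometric properties of the feasible set govern the gains of robustness. We address both points, with two running examples.

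**Example 1 (Minimum Cut).** The decision is an $s$–$t$ cut in a graph with uncertain arc costs. The LMO is a maximum flow computation.

**Example 2 (Spanning Tree).** The decision is a point of the spanning-tree polytope. The LMO is Kruskal's algorithm.

On the computational side, several robust models inherit the tractability of the LMO. This holds for budgeted uncertainty [Bertsimas and Sim, 2003]. It also holds for Wasserstein balls with unrestricted support, or with box support and $\ell_1$ cost [Jackiewicz et al., 2023]. The hardness results of the latter paper concern the conditional value at risk and exclude the expected cost.

The closest relative of our problem is the mean–risk problem $\min_z a^\top z+\sqrt{b^\top z}$, which models uncorrelated ellipsoidal uncertainty. It has an approximation scheme [Nikolova, 2010], and a quasi-polynomial algorithm for paths [Nikolova et al., 2006]. Whether it can be NP-hard on 0/1 sets with a polynomial LMO is left open in the survey of Buchheim and Kurtz [2018]. Existing lower bounds count the breakpoints of parametric problems [Carstensen, 1983; Gajjar and Radhakrishnan, 2019] or apply only to black-box algorithms [Buchheim, 2020].

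On the statistical side, comparisons with ERM mostly concern small radii or large samples [Anderson and Philpott, 2022; Lam, 2021]. For linear losses, Basu et al. [2021] prove that ERM is admissible, and Yang and Yuan [2026] relate its local minimax risk to the geometry of the feasible set. These works do not identify the sets on which WDRO can improve on ERM.

### 1.2 Contributions and outline

Our main result, Theorem 1, determines the complexity of (WDRO) for every finite family of constraint types over every finite domain. Apart from an explicit class of decomposable sets, the problem is NP-hard, whether or not the LMO is polynomial. A general exact method therefore cannot run in polynomial time unless P = NP. In the hard cases with a polynomial LMO, we also find the optimal exponent of the accuracy. Corollary 1 applies this to minimum cuts and settles the question above on ellipsoidal uncertainty.

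Theorem 2 answers the geometric question of Villuendas et al. in the linear Gaussian model, at every sample size. The criterion is a symmetry condition on the faces of the feasible set.

Section 2 sets up the model and gives the approximation scheme. Section 3 proves the complexity dichotomy, and Section 4 the statistical one. Two combinatorial lemmas are proved in the Appendix.

## 2 Robust combinatorial framework

### 2.1 Assumptions and examples

Sections 2 and 3 use the following setting.

**Assumption 1 (On the data).** The set $\mathcal Z\subseteq\{0,1\}^m$ is nonempty, $\Xi=\prod_e[0,\xi_e^{\max}]$ and $\varrho>0$. All data are rational and written in binary.

Fix a finite domain $D$ and a *language* $\Gamma$, that is, a finite set of relations on $D$. A *$\Gamma$-system* has variables $x_1,\dots,x_n$, lists $D_i\subseteq D$ of allowed values, and constraints requiring tuples of variables to lie in relations of $\Gamma$.

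A solution is encoded by the indicators $z_{i,a}=\mathbb 1[x_i=a]$, so each value of each variable has its own uncertain cost. We write WDRO($\Gamma$) for (WDRO) over these sets, with the system as part of the input.

**Example 3 (Minimum Cut).** Take $D=\{0,1\}$ and $\Gamma=\{\le\}$. Create one vertex per variable, and read $x_i=1$ as "$i$ is on the source side". The arcs $(s,i)$ and $(i,t)$ carry the coordinates $z_{i,0}$ and $z_{i,1}$. A constraint $x_i\le x_j$ becomes an arc $(i,j)$ of prohibitive cost. The LMO is thus a minimum cut.

A relation is *definable* if it is the projection of the solution set of a $\Gamma$-system on some of its variables. Definable relations are closed under projection and under restriction of the lists. Two kinds matter below, where each $B_i\subseteq D$ has two elements.

- A *corner* consists of exactly three of the four points of $B_1\times B_2$.
- A *parity* is a subset of $B_1\times B_2\times B_3$ which reads $x\oplus y\oplus z=1$ once each $B_i$ is labelled by $\{0,1\}$.

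### 2.2 Dual form and approximation by linear minimization

Put $u_{ke}=\xi^{\max}_e-\widehat\xi_{ke}$. Strong duality [Blanchet and Murthy, 2019] states that

$$
R(z)=\min_{\lambda\ge0}\ \lambda\varrho+\frac1N\sum_k\max_{\zeta\in\Xi}\{\zeta^\top z-\lambda\|\zeta-\widehat\xi_k\|^2\}.
$$

The inner maximum separates over coordinates. For binary $z$ we get

$$
R(z)=\min_{\lambda\ge0}F(z,\lambda),\qquad F(z,\lambda):=\lambda\varrho+g(\lambda)^\top z, \tag{1}
$$

where $g_e(\lambda)=\frac1N\sum_k\big(\widehat\xi_{ke}+\psi_{u_{ke}}(\lambda)\big)$ and

$$
\psi_u(\lambda)=\max_{0\le t\le u}(t-\lambda t^2)=\begin{cases}u-\lambda u^2&\text{if }2\lambda u\le1,\\ 1/(4\lambda)&\text{otherwise.}\end{cases}
$$

The thresholds $1/(2u_{ke})$ cut $\mathbb R_+$ into at most $mN+1$ *basic intervals*. On each of them, $F(z,\cdot)$ has the form $a+b\lambda+c/\lambda$. Hence $R(z)=r+\sqrt{r'}$ for computable rationals $r,r'$, and robust values can be compared in polynomial time.

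Searching a grid of multipliers is a classical idea [Nikolova, 2010]. We record the version that our lower bound will match.

**Proposition 1 (Approximation scheme).** *Under Assumption 1, for $\delta\in(0,1/2]$, a $(1+\delta)$-approximate solution of (WDRO) can be found with $O(\delta^{-1/2}\log(m/\delta))$ LMO calls and polynomial work per call.*

*Proof.* Let $(z^\star,\lambda^\star)$ minimize $F$, with value $R^\star$. Compute rationals $r_e\in[R(\mathbb 1_e),2R(\mathbb 1_e)]$, where $\mathbb 1_e$ is a unit vector, and let $U=\min_{z\in\mathcal Z}r^\top z$. As $R$ is monotone and subadditive, $R^\star\le U\le2mR^\star$. If $U=0$, we are done.

Let $\lambda_0=\delta U/(2m\varrho)$ and $K=\lceil\delta^{-1/2}\rceil$. Call the LMO on $g(\lambda)$ for

$$\lambda=2^i(1+j/K)\lambda_0,\qquad 0\le j<K,\quad 0\le i\le\lceil\log_2(2m/\delta)\rceil,$$

and keep the solution with the least value of $F$. The grid reaches $U/\varrho\ge\lambda^\star$.

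If $\lambda^\star\le\lambda_0$, then $F(z^\star,\lambda_0)\le R^\star+\lambda_0\varrho\le(1+\delta)R^\star$, because $g$ is nonincreasing.

Otherwise $\partial_\lambda F(z^\star,\lambda^\star)=0$. Each $\psi_u$ is $\mathcal C^1$, with $\psi_u''\le2\psi_u/\lambda^2$ on each piece. For $\lambda\ge\lambda^\star$ this gives $\partial^2_\lambda F(z^\star,\lambda)\le2R^\star/\lambda^{\star2}$, hence

$$F(z^\star,\lambda)\le R^\star\big(1+(\lambda/\lambda^\star-1)^2\big).$$

Some grid point lies in $[\lambda^\star,(1+1/K)\lambda^\star]$, which concludes. ∎

## 3 The complexity of WDRO

### 3.1 Decomposable sets

We call a set $S$ of tuples *decomposable* if it is of one of the following forms:

- a singleton;
- a product $S'\times S''$ of decomposable sets, over a partition of the variables;
- a union $S'\cup S''$ of decomposable sets which use disjoint values at every variable.

In indicator coordinates, the last two operations are the Cartesian product and the join of polytopes.

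**Proposition 2 (Structure).** *All nonempty solution sets of $\Gamma$-systems are decomposable if and only if $\Gamma$ defines neither a corner nor a parity.*

*Proof.* Projections of decomposable sets are decomposable, whereas corners and parities are not. This proves necessity.

Conversely, let $S$ be a nonempty definable relation. Its *conflict graph* $H$ has a vertex $(i,a)$ whenever some tuple of $S$ has value $a$ at variable $i$. Two vertices are adjacent if no tuple contains both. We use induction on the number of vertices, and may assume $|S|>1$.

By Lemma 4 in the Appendix, $H$ has no induced path on four vertices. Such a graph, if it has at least two vertices, is disconnected or has a disconnected complement [Seinsche, 1974].

Suppose $H$ is disconnected. The values of one variable form a clique, so the variables split into two groups with no conflict between them. By Lemma 3, $S$ is the product of its two projections.

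Suppose the complement is disconnected. Then the vertices split into two groups with all cross pairs in conflict. Each tuple lies within one group, so $S$ is the union of two list restrictions with disjoint values.

In both cases the two parts are definable, and their conflict graphs are the corresponding induced subgraphs of $H$. ∎

**Proposition 3 (Exact algorithm).** *If $\Gamma$ defines neither a corner nor a parity, then WDRO($\Gamma$) is solvable in polynomial time.*

*Proof.* We first compute a decomposition tree. The previous proof builds it from the conflict graph. In turn, the tree decides whether a partial assignment extends to a solution.

Start from the product of the lists and insert the constraints one at a time. To update the conflict graph, test each pair of vertices together with each tuple of the new constraint. This takes polynomial time.

Each internal node partitions its coordinates between its children, so the tree has at most $m$ leaves. A union strictly shrinks the set of values of each of its variables. Hence any branch contains at most $|D|-1$ unions.

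Fix a basic interval. On it, each $\lambda g(\lambda)^\top z$ is a rational polynomial of degree at most two. From the leaves upward, compute the lower envelope of these polynomials, with a minimizer on each piece. If two children have $p'$ and $p''$ pieces, their product has at most $p'+p''$ and their union at most $3(p'+p'')$. The root therefore has at most $3^{|D|-1}m$ pieces. Their endpoints are roots of rational quadratics of polynomial size.

For every $\lambda>0$, one of the collected solutions minimizes $F(\cdot,\lambda)$. By continuity the same holds at $\lambda=0$. By (1), the collected solution of least robust value is optimal. ∎

### 3.2 Hardness analysis

The Strong Exponential Time Hypothesis (SETH) asserts that for every $\eta>0$ there is $\kappa$ such that $\kappa$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

**Theorem 1 (Complexity dichotomy).** *Let $\Gamma$ be a finite language over a finite domain. If all nonempty solution sets of $\Gamma$-systems are decomposable, then WDRO($\Gamma$) is polynomial. Otherwise it is NP-hard, already for $N=1$, and at least one of the following holds.*

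1. *$\Gamma$ defines a parity. Then the LMO itself is NP-hard.*
2. *$\Gamma$ defines a corner. Then, under SETH, for no $\eta>0$ can a $(1+\delta)$-approximate solution be computed in time $\delta^{-1/2+\eta}$ times a polynomial in the input size.*

By Proposition 1, the exponent $1/2$ is exact whenever a corner is definable and the LMO is polynomial.

The key step is the next lemma. It projects an implication system into the region above a parabola, so that touching the parabola encodes satisfiability. Hiding a hard problem in an expression $w-v^2$ goes back to Pardalos and Vavasis [1991] and Matsui [1996], for general polytopes. Doubling variables by complemented copies is the device of roof duality [Hammer et al., 1984]. What we need in addition is that all constraints be implications, and that $v$ have only $\nu+o(\nu)$ bits.

**Lemma 1 (Parabola lemma).** *Fix $\kappa$. From a $\kappa$-CNF formula on $\nu\ge2$ variables, one can build in polynomial time two groups of Boolean variables $x,y$, a system of implications $y_S\le x_i$, affine functions $v,w$ with integer coefficients, and an integer $V\le2^{\nu+o(\nu)}$, such that:*

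1. *the absolute values of the coefficients, constant included, sum to at most $V$ for $v$ and at most $V^2$ for $w$;*
2. *every solution satisfies $v\ge0$ and $\Delta:=w-v^2\ge0$;*
3. *some solution has $\Delta=0$ if and only if the formula is satisfiable.*

*Proof.* Let the formula have $M\ge1$ distinct clauses. Set $b=\lceil\log_2\nu\rceil$, $q=2^b$ and $k=\lceil\nu/b\rceil$. Group the variables into $k$ blocks of $b$, padding the last one. An assignment is then a list of $k$ digits in $\{0,\dots,q-1\}$. A clause $C$ involves a set $J_C$ of at most $\kappa$ digits. Let $T_C$ be the set of tuples of these digits that satisfy it.

*Two copies of each digit.* Introduce Boolean variables $x_{j,r},x'_{j,r}$ for $1\le j\le k$ and $1\le r<q$. Together they form the first group. Define

$$
\alpha_j=\sum_rx_{j,r},\qquad\beta_j=\sum_r(1-x'_{j,r}),\qquad\sigma_j=\sum_r(2r-1)(x_{j,r}+1-x'_{j,r}).
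$$

Then $\sigma_j\ge\alpha_j^2+\beta_j^2$. Equality holds exactly when block $j$ is *sorted*, meaning $x_{j,r}=\mathbb 1[r\le\alpha_j]$ and $x'_{j,r}=\mathbb 1[r>\beta_j]$. Call $(x,x')$ *consistent* if all blocks are sorted and $\alpha=\beta$. Consistent points correspond to assignments.

With the convention $x_{j,0}=x'_{j,q}=1$, put

$$
\Pi=M-\sum_C\sum_{t\in T_C}\prod_{j\in J_C}x_{j,t_j}\,x'_{j,t_j+1}.
$$

At a consistent point, $x_{j,t}x'_{j,t+1}=\mathbb 1[\alpha_j=t]$, so $\Pi$ counts the violated clauses. At any point, $\Pi\ge-Mq^\kappa$.

*The parabola.* Let $\theta_j=3Mq^\kappa(4q)^{j-1}$ and

$$
v=\sum_j\theta_j(\alpha_j+\beta_j),\qquad W=2\sum_j\theta_j^2\sigma_j+4\sum_{i\ne j}\theta_i\theta_j\alpha_i\beta_j+\Pi .
$$

Write $d_j=\alpha_j-\beta_j$. The identity $(A+B)^2=4AB+(A-B)^2$ gives

$$
W-v^2=2\sum_j\theta_j^2(\sigma_j-\alpha_j^2-\beta_j^2)+\Big[2\sum_j\theta_j^2d_j^2-\Big(\sum_j\theta_jd_j\Big)^2\Big]+\Pi. \tag{2}
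$$

The first term is nonnegative, and at least $2\theta_1^2$ if some block is not sorted. The bracket vanishes if $d=0$. Otherwise, let $p$ be the largest index with $d_p\neq0$. Then

$$
\Big|\sum_{j<p}\theta_jd_j\Big|\le\frac{q-1}{4q-1}\,\theta_p\le\frac{\theta_p}4,
$$

so the bracket is at least $(2-\frac{25}{16})\theta_p^2d_p^2\ge\frac7{16}\theta_1^2$.

Every inconsistent point therefore has $W-v^2\ge\frac7{16}\theta_1^2-Mq^\kappa\ge1$. At a consistent point, $W-v^2$ is the number of violated clauses.

*Linearization.* The polynomial $W$ is multilinear and has polynomially many monomials. Those of degree at least two all have negative coefficients, since $\beta_j$ is decreasing in $x'$. Replace each such monomial $S$ by a new Boolean variable $y_S$, constrained to be at most each factor of $S$. Call the resulting affine function $w$. Then $w\ge W$ on all solutions, with equality when each $y_S$ equals its monomial. This proves statements 2 and 3.

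Finally, $\theta_k\le3Mq^\kappa\,2^{\nu+2\nu/b}$. Statement 1 holds with $V$ equal to $\theta_k$ times a polynomial in $\nu$. ∎

It remains to make a Wasserstein ball measure $\Delta$.

*Proof of Theorem 1.* By Propositions 2 and 3, only the two hard cases remain.

**Parity.** Let $P$ be a definable parity. The conjunction of $P(x_1,y,z)$, $P(x_2,y,z')$, $P(x_3,y',z)$ and $P(x_4,y',z')$ defines $x_1\oplus x_2\oplus x_3\oplus x_4=0$ on $B_1$. Fixing $x_4=0$, we can force an edge variable to be the XOR of two vertex variables. The LMO then solves Max-Cut. It is the special case $\widehat\xi_1=\xi^{\max}$ of (WDRO).

**Corner.** Label $B_1,B_2$ so that the missing pair is $(1,0)$. The corner then reads $y\le x$, with $y\in B_1$ and $x\in B_2$. Take the system of Lemma 1 and replace each implication by a copy of the defining $\Gamma$-system, with fresh auxiliary variables. The labels are compatible, since no variable occurs on both sides of an implication.

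Let $n$ be the total number of variables, so each solution $z$ has exactly $n$ ones. Absorb the constants of $v$ and $w$ into the coordinates of one variable. They become linear forms in $z$, with $|v_e|\le V$, $|w_e|\le V^2$ and $0\le v(z)\le V$.

Set $b_e=17V^2-16Vv_e-w_e\in[0,34V^2]$. Choose rationals $u_e\ge0$ with $b_e-\frac1{2n}\le u_e^2\le b_e$, so that $u_e\le6V$. Define the box, the single sample and the radius by

$$
\xi^{\max}_e=7V-v_e,\qquad\widehat\xi_e=\xi_e^{\max}-u_e\ge0,\qquad\varrho=(64+17n)V^2 .
$$

Add one more variable, with a single allowed value. Its coordinate, indexed by $0$, has $\widehat\xi_0=0$ and $\xi_0^{\max}=\varrho$. Sums over $e$ below exclude it.

For a solution $z$, put $\ell=8V+v(z)\in[8V,9V]$. Then

$$
s^2:=\varrho-\sum_eu_e^2z_e=\ell^2+\Delta(z)+\epsilon(z),\qquad 0\le\epsilon(z)\le\tfrac12 .
$$

In particular $u_e\le s\le\varrho$. The adversary can raise every selected coordinate to its upper bound, and coordinate $0$ to $s$. This uses exactly the budget $\varrho$ and gives the cost $\sum_e\xi_e^{\max}z_e+s$. Taking $\lambda=1/(2s)$ in (1) gives the same value. Hence, with $T=(7n+8)V$,

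$$
R(z)=T+\sqrt{\ell^2+\Delta(z)+\epsilon(z)}-\ell .
$$

Since $\Delta(z)$ is a nonnegative integer, there are two cases:

$$
\Delta(z)=0\ \Rightarrow\ R(z)\le T+\frac1{32V},\qquad\Delta(z)\ge1\ \Rightarrow\ R(z)\ge T+\frac1{19V}. \tag{3}
$$

With $\kappa=3$, this proves NP-hardness.

Now take $\delta=1/(800nV^2)$. If the formula is satisfiable, the optimum is at most $16nV$, so a $(1+\delta)$-approximation has error at most $1/(50V)$. As $\frac1{32}+\frac1{50}<\frac1{19}$, the returned solution has $\Delta=0$. Such an approximation therefore decides satisfiability.

We may assume $\eta<1/2$. The running time in statement 2 would solve $\kappa$-SAT in time $V^{1-2\eta}\operatorname{poly}(\nu)\le2^{(1-2\eta)\nu+o(\nu)}$ for every $\kappa$, contradicting SETH. ∎

**Remark 1.** Entropic smoothing does not remove the NP-hardness when the temperature $\varepsilon$ is part of the input. Let $\pi_0$ be $\mathcal N(\widehat\xi,\sigma^2I)$ conditioned on $\Xi$, and let

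$$R_\varepsilon(z)=\inf_{\lambda\ge0}\ \lambda\varrho+\varepsilon\log\mathbb E_{\pi_0}\exp\big((\zeta^\top z-\lambda\|\zeta-\widehat\xi\|^2)/\varepsilon\big)\le R(z).$$

Let $\zeta^\star$ be the worst scenario found above, and take $\tau\in(0,1)$ with $\tau\operatorname{diam}\Xi\le\sqrt\varrho$. The box $(1-\tau)\zeta^\star+\tau((1-\tau)\widehat\xi+\tau\Xi)$ lies in $\Xi$ and within distance $\sqrt\varrho$ of $\widehat\xi$. Restricting the expectation to it gives

$$R_\varepsilon(z)\ge(1-\tau)R(z)-\varepsilon\Big(2m\log\frac1\tau+\frac{(\operatorname{diam}\Xi)^2}{2\sigma^2}\Big).$$

A gap in (3) thus survives for $\tau$ and $\varepsilon$ of polynomial bit length.

### 3.3 Consequences for minimum cuts

**Corollary 1.** *Over the $s$–$t$ cuts of a directed graph, the following are NP-hard:*

1. *(WDRO) with one sample and box support;*
2. *minimizing $a^\top z+\sqrt{b^\top z}$, for $a,b\ge0$;*
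3. *minimizing $(a^\top z)(b^\top z)$, for $a,b\ge0$.*

*The SETH bound of Theorem 1 holds for the first problem.*

*Proof.* Use the graph of Example 3. Give the implication arcs deterministic prohibitive weights, in both factors for the third problem. The first claim and the SETH bound follow from the reduction above, with an arc $(s,t)$ as coordinate $0$.

For the second claim, let $L=3nV$, $a_e=V-v_e$ and $b_e=L^2/n+2Lv_e+w_e$. These are nonnegative, and the objective is

$$nV-v+\sqrt{(L+v)^2+\Delta}.$$

It equals $nV+L$ if $\Delta=0$ and is larger otherwise.

For the third, let $L=3nV^3$, $a_e=L/n+v_e$ and $b_e=L^2/n-Lv_e+w_e$, again nonnegative. The objective is

$$(L+v)(L^2-Lv+w)=L^3+v^3+(L+v)\Delta.$$

It is at most $L^3+V^3$ if $\Delta=0$, and at least $L^3+L$ otherwise. ∎

## 4 The gains of robustness

### 4.1 Statistical setting

We now turn to convex feasible sets and compare WDRO with ERM out of sample.

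**Assumption 2 (On the statistical model).** The feasible set is a polytope $\mathcal X\subset\mathbb R^m$ whose affine hull avoids the origin. We have $\Xi=\mathbb R^m$. The samples are i.i.d. Gaussian, with mean $\mu$ and covariance a fixed positive multiple of the identity.

The condition on $\mathcal X$ holds for spanning trees, assignments and flows with nonzero demand. A general known covariance reduces to this case when the ground cost is the matching Mahalanobis cost.

Let $\widehat\mu$ be the sample mean and $r=\sqrt\varrho$. By Cauchy–Schwarz, with equality for a translation of the samples, the robust decision is

$$x_r=\operatorname*{argmin}_{x\in\mathcal X}\ \widehat\mu^\top x+r\|x\|.$$

It is unique for $r>0$, since the norm is strictly convex on $\mathcal X$. The ERM decision $x_0$ is almost surely unique. We compare the expected true costs $J(\mu,r)=\mathbb E[\mu^\top x_r]$. Rescaling $\mu$ and $r$, we assume $\widehat\mu\sim\mathcal N(\mu,I)$.

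For a face $G$, including $\mathcal X$ itself, let $V_G$ be its direction space and $P_G$ the orthogonal projector on $V_G$. Let $c_G\neq0$ be the point of its affine hull closest to the origin. We call $G$ *balanced* if

$$
\int_{G-c_G}u\,h(\|u\|)\,du=0\quad\text{for every bounded measurable }h .
$$

Equivalently, whenever a ball centred at $c_G$ meets $G$ in positive relative volume, the intersection has centroid $c_G$. Vertices are balanced. The same condition governs stationary critical points of the heat flow [Magnanini and Sakaguchi, 1997].

### 4.2 A geometric criterion

**Theorem 2 (Statistical dichotomy).** *Let Assumption 2 hold.*

1. *If all faces of $\mathcal X$ are balanced, then $J(\mu,\cdot)$ is nondecreasing for every $\mu$. WDRO never improves on ERM.*
2. *Otherwise, for every $r>0$, with finitely many exceptions in each bounded interval, $J(\mu,r)<J(\mu,0)$ on a nonempty open set of means $\mu$.*

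Both parts follow from an exact formula, which splits the effect of the radius over the faces. We write $\varphi_j$ for the standard Gaussian density in dimension $j$.

**Lemma 2 (Face formula).** *For $r>0$, we have $\mathbb E[x_r-x_0]=-\int_0^r\sum_GI_G(r')\,dr'$. The sum is over the faces $G$ of dimension $j\ge1$, and*

$$
I_G(r)=r^{j-1}\int_{G-c_G}\frac u{\|x\|^j}\ \varphi_j\Big(\frac{ru}{\|x\|}+P_G\mu\Big)\,q_G\Big(\frac r{\|x\|}\Big)\,du,\qquad x=c_G+u .
$$

*The functions $q_G$ depend on $\mu$ and take values in $[0,1]$, and $q_{\mathcal X}=1$.*

*Proof.* Let $y=-\widehat\mu$, and let $N_G\subseteq V_G^\perp$ be the normal cone at $G$. A point $x=c_G+u$ in the relative interior of $G$ equals $x_r$ if and only if $y\in rx/\|x\|+N_G$. This condition splits as

$$
p:=P_Gy=\frac{ru}{\|x\|},\qquad y-P_Gy\in\frac r{\|x\|}c_G+N_G. \tag{4}
$$

Since $\|x\|^2=\|c_G\|^2+\|u\|^2$, the first equation gives $u=\|c_G\|\,p/\sqrt{r^2-\|p\|^2}$. As long as the face does not change, we therefore have

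$$
\partial_rx_r=-\frac{\|x\|^2}{r\|c_G\|^2}\,u. \tag{5}
$$

For fixed $y$, the path $r\mapsto x_r$ is continuous and semialgebraic, so it changes face finitely many times. The right side of (5) is bounded by a constant times $1/r$. We may thus integrate it over $[r_0,r]$, for $r_0>0$, and apply Fubini's theorem.

The vectors $P_Gy$ and $y-P_Gy$ are independent. Set $q_G(t)=\mathbb P(y-P_Gy\in tc_G+N_G)$, which equals $1$ for $G=\mathcal X$. The map $u\mapsto p$ in (4) has Jacobian $r^j\|c_G\|^2/\|x\|^{j+2}$. Changing variables, the face $G$ contributes $-I_G(r)$ to the expectation of (5).

Finally let $r_0\to0$. Then $x_{r_0}\to x_0$ almost surely, and dominated convergence concludes. ∎

*Proof of Theorem 2.* **Part 1.** Expanding the Gaussian density gives

$$
-\mu^\top I_G(r)=\int_{G-c_G}(-\mu^\top u)\,e^{-r\mu^\top u/\|x\|}\,h(\|u\|)\,du
$$

for a bounded function $h\ge0$. We have $te^{at}\ge t$ for all real $t$ and all $a\ge0$. The integral is thus at least $-\mu^\top\int u\,h(\|u\|)\,du=0$. By Lemma 2, $J(\mu,\cdot)$ is nondecreasing.

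**Part 2.** Let $G$ be an unbalanced face of least dimension $j$. Write $x_r^G$ for the decision over the polytope $G$, and set $d(\mu,r)=\mathbb E[x_r^G-x_0^G]\in V_G$.

Apply Lemma 2 to $G$ with $\mu=0$. All weights are then radial, and the proper faces of $G$ are balanced. Only one term remains:

$$
\partial_rd(0,r)=-\frac{r^{j-1}}{(2\pi)^{j/2}}\int_{G-c_G}\frac u{\|x\|^j}\exp\Big(-\frac{r^2\|u\|^2}{2\|x\|^2}\Big)du .
$$

The ratio $\|u\|^2/\|x\|^2$ is an injective function of $\|u\|$. As $G$ is unbalanced, the integral is the Laplace transform of a nonzero, compactly supported vector measure. So $d(0,\cdot)$ extends to a nonzero entire function, and has finitely many zeros in each bounded interval.

Fix $r$ with $d(0,r)\ne0$, and let $\mu_0=-t\,d(0,r)$. The map $d(\cdot,r)$ is continuous, being a Gaussian convolution of a bounded function. Hence $\mu_0^\top d(\mu_0,r)<0$ for small $t>0$.

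It remains to pass from $G$ to $\mathcal X$. Choose $a$ whose set of minimizers over $\mathcal X$ is $G$. Since $\mathcal X$ is a polytope, there is $\gamma>0$ such that

$$a^\top x-\min_{x'\in\mathcal X}a^\top x'\ge\gamma\operatorname{dist}(x,G)\qquad\text{for all }x\in\mathcal X.$$

Take $\mu=\mu_0+Ma$ and write $\widehat\mu=\mu+\omega$. If $M\gamma>\|\mu_0+\omega\|+r$, projecting a point outside $G$ onto $G$ strictly improves both objectives. Then $x_r=x_r^G$ and $x_0=x_0^G$.

This condition fails with probability $e^{-\Omega(M^2)}$, while $\|\mu\|=O(M)$. Moreover $a$ is orthogonal to $V_G$. Therefore

$$J(\mu,r)-J(\mu,0)\xrightarrow[M\to\infty]{}\mu_0^\top d(\mu_0,r)<0 .$$

Continuity in $\mu$ gives the open set. ∎

### 4.3 Uncertain Spanning Tree

**Corollary 2.** *Under Assumption 2, let $\mathcal X$ be the spanning-tree polytope of a simple connected graph. WDRO improves on ERM for some mean and radius if and only if some edge lies on two distinct cycles.*

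*Proof.* If no edge lies on two cycles, a spanning tree omits one edge from each cycle, independently. A face $G$ restricts the omitted edge to a subset of each cycle. The permutations of these subsets are isometries which preserve $G$, fix $c_G$, and fix no nonzero vector of $V_G$. The integral defining balance is fixed by them, so it vanishes.

Otherwise, two vertices are joined by three internally disjoint paths, one of which has at least two edges. The graph then has as a minor a triangle with a doubled edge $e,e'$. This minor defines a three-dimensional face $G$, whose four free coordinates sum to $2$. At $c_G$ they all equal $1/2$. Since $x_e+x_{e'}<1$ in the relative interior of $G$, the centroid of $G$ is not $c_G$. So $G$ is unbalanced. ∎

**Remark 2.** A rich feasible set does not by itself make robustness useful. The polytope $\{x\in[0,1]^{2k}:\sum_ex_e=k\}$ has exponentially many vertices, yet the same symmetry argument shows that all its faces are balanced. This case agrees with the classical optimality of natural selection rules [Eaton, 1967].

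## 5 Conclusion

For integer decisions, a polynomial linear oracle gives relative accuracy $\delta$ at cost about $\delta^{-1/2}$, and under SETH this cannot be improved in general. Unless P = NP, exact tractability within constraint languages is confined to products and joins. For convex decisions and isotropic Gaussian data, robustness can help exactly when some face is unbalanced.

Both results concern linear losses. Theorem 1 does not classify path or assignment polytopes, which are not the solution sets of a fixed language. Theorem 2 does not cover systematic shifts of the mean, or a ground cost that is mismatched with the covariance.

## References

- E. Anderson, A. Philpott. Improving sample average approximation using distributional robustness. *INFORMS J. Optim.*, 2022.
- A. Basu, T. Nguyen, A. Sun. Admissibility of solution estimators for stochastic optimization. *SIAM J. Math. Data Sci.*, 2021.
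- D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Math. Program.*, 2003.
- J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.
- C. Buchheim. A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. *Discrete Appl. Math.*, 2020.
- C. Buchheim, J. Kurtz. Robust combinatorial optimization under convex and discrete cost uncertainty. *EURO J. Comput. Optim.*, 2018.
- P. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Program.*, 1983.
- M. Eaton. Some optimum properties of ranking procedures. *Ann. Math. Statist.*, 1967.
- K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115, 2019.
- P. Hammer, P. Hansen, B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Program.*, 1984.
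- M. Jackiewicz, A. Kasperski, P. Zieliński. Wasserstein robust combinatorial optimization problems. arXiv:2312.12769, 2023.
- H. Lam. On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. Preprint, 2021.
- R. Magnanini, S. Sakaguchi. The spatial critical points not moving along the heat flow. *J. Anal. Math.*, 1997.
- T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 1996.
- E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. *APPROX*, 2010.
- E. Nikolova, J. Kelner, M. Brand, M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. *ESA*, 2006.
- P. Pardalos, S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1991.
- D. Seinsche. On a property of the class of $n$-colorable graphs. *J. Combin. Theory B*, 1974.
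- R. Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. *STACS*, 2010.
- H. Villuendas, M. Besançon, J. Malick. First-order methods for Wasserstein distributionally robust constrained optimization. arXiv:2607.11460, 2026. Revised as *First-order methods for Wasserstein distributionally robust mixed-integer optimization*.
- H. Yang, M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

## Appendix: Supporting lemmas

Restricting lists to two values is a standard technique for constraint problems with unary costs; see Takhanov [2010], who classifies their linear minimization problem. We prove the two facts needed in Proposition 2.

**Lemma 3.** *Suppose $\Gamma$ defines neither a corner nor a parity, and let $S$ be a nonempty definable relation. If every restriction of a tuple $t$ to at most two variables extends to an element of $S$, then $t\in S$.*

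*Proof.* Otherwise, take a minimal set $J$ of variables such that $t_J$ is not in the projection $S_J$. Then $|J|\ge3$. By minimality, for each $i\in J$ some tuple of $S_J$ differs from $t_J$ only at $i$.

Keep three variables of $J$ and fix the others as in $t$. Restrict each of the three to its value in $t$, labelled $0$, and its alternative value, labelled $1$. We obtain a definable relation which contains $100$, $010$ and $001$, but not $000$.

It cannot contain $110$, since fixing the third variable to $0$ would give a corner. Likewise it excludes $101$ and $011$. It must contain $111$, since its projection on the first two variables would otherwise be a corner. It is therefore a parity, a contradiction. ∎

**Lemma 4.** *If $\Gamma$ defines no corner, the conflict graph of a definable relation $S$ has no induced path on four vertices.*

*Proof.* By restricting lists, any definable binary relation containing three points of a $2\times2$ box contains the fourth. We call this the box property.

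Suppose $p,q,r,s$ is an induced path. Then $S$ has tuples $t^1$, $t^2$ and $t^3$ containing $\{p,r\}$, $\{p,s\}$ and $\{q,s\}$ respectively. Restrict each list to the values of these three tuples, and call the resulting relation $S'$.

We claim that any $t\in S'$ which avoids $p$ contains $q$. Write $p=(h,a)$ and $q=(i,b)$. Since $t^1_h=t^2_h=a$, we have $t_h=t^3_h$. This proves the claim if $h=i$.

Suppose $h\ne i$ and $t_i\ne b$. Then $t_i$ equals $t^1_i$ or $t^2_i$. The projection of $S'$ on $(h,i)$ therefore contains $(a,t_i)$, $(t_h,t_i)$ and $(t_h,b)$. By the box property it contains $(a,b)$, although $p$ and $q$ conflict. This proves the claim. Symmetrically, any $t\in S'$ which avoids $s$ contains $r$.

The vertices $p$ and $s$ concern different variables, since both lie in $t^2$. Of these two vertices, $t^1$ contains only $p$, and $t^3$ contains only $s$. By the box property, some $t\in S'$ avoids both. It then contains $q$ and $r$, which conflict. ∎
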